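# Kicking Away the Ladder: Last-Layer Priming Can Stall Gradient Flow for Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Priming (Wen et al., 2022) steers a network away from shortcuts by handing it a coarse label estimate computed from "key inputs". It removes nothing from the hypothesis space, so one may hope that a good estimate is at worst harmless. We prove that this fails even for the Bayes-optimal estimate. Our setting is population gradient flow on the square loss, with the estimate concatenated before the last linear layer.

We first construct a Gaussian task on which a two-layer ReLU network of size poly(ℓ), from a small random initialization, improves on the estimate's inverse-polynomial error by a factor ℓ in time O(ℓ⁴). Once primed, the same network makes essentially no improvement for time 2^ℓ. We then treat analytic networks with a small initial readout. For each polynomial smoothness budget we construct an occlusion task on which any primed network within the budget has trivial out-of-distribution accuracy for time 2^{d/4}, for 99% of targets. A single unprimed unit solves that task in polynomial time. Both lower bounds follow from one confinement theorem for exact, noiseless gradient flow.

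## 1. Introduction

Networks often learn a hard concept by way of an easier one. The easy part of a target points the weights in the right direction, and the hard part becomes visible only afterwards (Abbe et al., 2021). Students use introductory exercises in the same way. A student who is given their solutions scores well at once, but may never acquire the skill needed for the last question.

PrimeNet (Wen et al., 2022) hands a network the solution to part of its task. A priming module estimates the label from a key input, such as the latest video frame, and the main module receives this estimate together with the full input. The method works well in image classification and imitation learning. Its authors support it with a neural tangent kernel (NTK) analysis. They argue that the main module remains free to pick up whatever the key input misses, and they name poorly chosen key inputs as the method's limitation.

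*How far* can this account be improved? A natural goal is a guarantee beyond the kernel regime: with a good key input and a perfect priming module, the primed network should learn whatever the unprimed one learns, perhaps after a polynomial delay. We show that no such general guarantee exists for last-layer priming under population gradient flow.

- **Confinement (Theorem 3.1).** For any architecture with a small initial linear readout, two gradient conditions force the primed network to copy the estimate and stay near its initialization.
- **ReLU networks (Theorem 4.1).** On Gaussian inputs, with a linear estimate whose error is inverse-polynomial, priming raises the time needed to beat the estimate from polynomial in ℓ to more than 2^ℓ. Both layers are trained jointly from a small Gaussian initialization, and the dimension and width are polynomial in ℓ.
- **Analytic networks (Theorem 4.2).** Priming can create a shortcut failure that lasts for exponential time, even if the key input determines the label on all but an arbitrarily small fraction of examples. The task depends on the architecture only through a smoothness budget.

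In the kernel regime, a pretrained estimate causes at most a polynomial delay (Proposition 4.3). An NTK analysis therefore cannot detect this obstruction.

## 2. Preliminaries: Priming

Labels lie in ℝ² ≅ ℂ. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle f,g\rangle=\mathbb E_{\mathcal P_{in}}[f\cdot g]$, and $\|f\|^2=\langle f,f\rangle$. The letters $C,c$ denote sufficiently large and sufficiently small absolute constants, and $\lesssim$ hides an absolute constant.

**The priming variable.** For a key input $k(x)$, we grant the learner the best possible estimate:
$$\zeta=\mathbb E[y\mid k(x)],\qquad r=y-\zeta .$$
The residual $r$ is orthogonal to every function of the key input, and $\|r\|^2$ is the optimal key-input-only error.

**The two learners.** Let $F_\theta$, with $\theta=(a,w)$, be a network that is linear in its readout $a$. The *unprimed* learner runs gradient flow on $\frac12\|y-F_\theta\|^2$. The *primed* learner starts from the same $\theta_0$ and from $V=0\in\mathbb R^{2\times2}$. It runs gradient flow in $(\theta,V)$ on $\frac12\|y-f_t\|^2$, where
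$$f_t=F_\theta+\gamma\,\beta(t)\,V\zeta .$$
This is concatenation before the last linear layer, the fusion point that Wen et al. use for NICO and MuJoCo. The gain $\gamma\ge1$ scales the priming channel, and $\gamma=1$ is plain concatenation.

**The two schedules.** Taking $\beta\equiv1$ models a pretrained priming module. Taking $\beta(t)=1-e^{-\gamma^2t}$ models end-to-end training. In the task of Section 4.1, this second choice makes $\beta(t)\zeta$ exactly the output of a linear priming module trained from zero, at learning rate $\gamma^2$, behind a stop-gradient. Our lower bounds hold for both schedules.

## 3. Method: Confining a Primed Network

### 3.1 Motivation

Suppose that $r$ is almost invisible near initialization, but becomes visible once the network has learned to compute $\zeta$. The unprimed network has to compute $\zeta$, so it discovers $r$. The primed network can obtain $\zeta$ by adjusting $V$.

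A small gradient from $r$ does not by itself prove a lower bound. The weights also move while $V$ is being fitted. Afterwards they keep moving to cancel the network's own output, and we must control this motion for exponentially long. We show that the linear readout limits its growth to the square root of the logarithm of time.

### 3.2 Theoretical Justification

**Theorem 3.1 (Confinement).** *Suppose that $\frac14I\preceq\mathbb E\zeta\zeta^\top\preceq I$, and that $\theta\mapsto F_\theta\in L^2$ is $C^1$ near the ball $|\theta-\theta_0|\le R$. Assume that on this ball:*

- **[A1]** $|\nabla_\theta\langle M\zeta,F_\theta\rangle|\le|M|\,(\eta+\gamma^2|\theta-\theta_0|)$ *for all* $M\in\mathbb R^{2\times2}$.
- **[A2]** $|\nabla_\theta\langle r,F_\theta\rangle|\le\tau$.

*Let $T\ge1$ and $N_0=|a_0|+\|F_{\theta_0}\|/\gamma+\eta/\gamma^2+\tau T$. If $N_0\sqrt{\log(2+\gamma^2T)}\le cR$, then the primed learner satisfies, for all $0<t\le T$:*

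- **[C1]** $|\theta_t-\theta_0|\le R$ *and* $\|f_t-\zeta\|\le Ce^{-t/4}+R/\sqrt t$.
- **[C2]** $|\langle r,F_{\theta_t}\rangle|\le\tau R$ *and* $\|y-f_t\|^2\ge\|r\|^2-2\tau R$.

The proof is in Appendix A.

**Remark.** The signal $\tau$ from the residual is multiplied by $T$, while the signal $\eta$ from the priming variable is multiplied only by about $\sqrt{\log T}$. An inverse-polynomial $\eta$ can thus guide the unprimed network to the solution and still leave the primed one confined for exponential time.

## 4. Examples

### 4.1 Gaussian Regression with ReLU Networks

Let $x\sim\mathcal N(0,I_d)$, and let the key input be every coordinate except $x_d$. Fix $B\in\mathbb R^{2\times d}$ with orthonormal rows and zero last column. Put $z=Bx$ and $\omega=\arg z$. For a multiple $\ell$ of 4, define
$$\Psi(\omega)=\frac2\pi\left(\frac{e^{i(\ell+1)\omega}}{\ell+1}-\frac{e^{-i(\ell-1)\omega}}{\ell-1}\right),\qquad y=z+\delta\,x_d\,\frac{\Psi(\omega)}{\|\Psi\|}.$$
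Then $\zeta=Bx$ is linear and $\|r\|=\delta$. The network and its independent initial weights are
$$F_\theta(x)=\sum_{j=1}^m a_j[w_j\cdot x]_+,\qquad w_j\sim\mathcal N(0,\alpha^2I_d),\quad a_j\sim\mathcal N(0,\alpha^2\gamma^{-4}I_2).$$

**Theorem 4.1.** *Let $\ell\ge C$, $d\ge C\ell$, $0<\varepsilon\le\frac12$ and $0<\delta\le c\varepsilon^2\ell^{-3}$. Assume*
$$\frac{C}{(\varepsilon\delta)^2}\le m\le2^\ell,\qquad e^{-\ell}\le\alpha\sqrt m\le\frac{\delta^2}{d^{3/2}},\qquad 1\le\gamma\le2^\ell,\qquad m\ell\le c\gamma^4d .$$
*With probability at least 0.99 over the initialization:*

- **Unprimed:** $\|y-F_{\theta_t}\|^2\le\varepsilon^2\delta^2$ *for all* $t\ge C\ell^2/\varepsilon^2$.
- **Primed:** $\|y-f_t\|^2\ge(1-2^{-\ell})\,\delta^2$ *for all* $t\le2^\ell$.

The proof is in Appendix B. For a concrete instance, take $\varepsilon=1/\ell$, $\delta=\ell^{-6}$, $m=\ell^{15}$ and the largest permitted $\alpha$. The unprimed time is then $O(\ell^4)$. There are two natural choices for the remaining parameters.

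- With $\gamma=1$ and $d=\ell^{17}$, we have plain concatenation, i.i.d. initial weights and a single learning rate.
- With $\gamma=\ell^4$ and $d=\lceil C\ell\rceil$, the primed network is stalled for time $2^{\Omega(d)}$.

We have not optimized these polynomial exponents.

### 4.2 Occlusion with Analytic Networks

Wen et al. note that a key input may occasionally miss something important, such as a pedestrian hidden in the latest frame. Our second task models this situation.

Let $U$ be uniform on $[-\pi,\pi]^d$, and let $0<p,q\le\frac14$. The input is a pair $(x,o)$, where $o$ flags occlusion. Under $\mathcal P_{in}$,
$$(x,o)=\begin{cases}(U/\sqrt d,\,0)&\text{with probability }p\quad\text{(easy)},\\(U,\,0)&\text{with probability }1-p-q\quad\text{(hard)},\\(U,\,1)&\text{with probability }q\quad\text{(occluded)}.\end{cases}$$
The test distribution $\mathcal P_{out}$ is the law of $(U,1)$. In both distributions the label is $y=e^{ib\cdot x}$, for a hidden $b\in\{\pm1\}^d$. The key input is $((1-o)x,\,o)$. Since $\mathbb Ee^{ib\cdot U}=0$, we have $\zeta=(1-o)y$. The priming variable is thus exactly right with probability $1-q$.

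For $\Gamma\ge1$, call $(F,\theta_0)$ *$\Gamma$-regular* if, for every input, $\theta\mapsto F_\theta(x,o)$ extends holomorphically near the polydisc $\max_i|\theta_i-\theta_{0,i}|\le1/\Gamma$ and has norm at most $\Gamma$ on it. Tanh, sigmoid, softplus and sine are holomorphic with bounded derivative on a strip. Hence bounded-depth networks built from them, with polynomial size and polynomially bounded initial weights, are poly$(d)$-regular.

**Theorem 4.2.** *Let $d\ge C$, $\gamma=1$ and $2^{-d/4}\le p\le c\,\Gamma^{-3}d^{-1/2}$.*

- **Unprimed:** *For every $b$ and $0<\varepsilon\le\frac12$, the single unit $F=a\,e^{i(w\cdot x+w_oo)}$ with $a\in\mathbb C$, started from zero, has error at most $\varepsilon$ at every input for all $t\ge Cdp^{-2}\log(d/\varepsilon)$.*
- **Primed:** *Fix any $\Gamma$-regular $(F,\theta_0)$ with $|a_0|\le p$. For at least 99% of the vectors $b$ and all $0<t\le2^{d/4}$,*
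$$\|y-f_t\|\le\sqrt q+C/\sqrt t,\qquad\text{but}\qquad\mathbb E_{\mathcal P_{out}}|y-f_t|^2\ge1-2^{-d/4}.$$

The proof is in Appendix C. For polynomial $\Gamma$ and the largest permitted $p$, the unprimed time is polynomial. The single unit is itself $10d$-regular, so the theorem also separates the two learners on one architecture.

Predicting zero has test error 1. The primed network therefore has small training error and trivial test performance, which is the shortcut issue that priming is designed to prevent.

### 4.3 Ablation Study

**Removing feature learning.** A standard convexity argument rules out such a separation in the kernel regime.

**Proposition 4.3.** *Suppose $F_\theta$ is linear in $\theta-\theta_0$ and $\beta\equiv1$. Let $\bar\theta$ be the unprimed iterate at time $t$. Then for all $t'>0$,*
$$\|y-f_{t'}\|^2\le\|y-F_{\bar\theta}\|^2+\frac{t}{2t'}\|y\|^2 .$$

*Proof.* Cauchy–Schwarz and the energy identity give $|\bar\theta-\theta_0|^2\le t\|y\|^2/2$. The primed loss $L$ is convex, so
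$$\tfrac{d}{dt'}\tfrac12|(\theta,V)-(\bar\theta,0)|^2\le L(\bar\theta,0)-L(\theta,V).$$
Integrate, and use that $L$ decreases along the flow. ∎

**Changing the fusion stage.** In their CARLA ablation, Wen et al. observed that the fusion point hardly matters. In the Gaussian task it matters exponentially. If a pretrained $\zeta$ is appended to the input instead of the last layer, the polynomial bound of Theorem 4.1 still holds (Appendix B.4).

**Training end to end.** Wen et al. hypothesized that a pretrained priming module encourages copying. Theorem 4.1 confirms that copying can occur, and shows that end-to-end training with a stop-gradient need not prevent it.

## 5. Related Work

**Easy features that suppress hard ones.** This effect is studied as simplicity bias (Shah et al., 2020), gradient starvation (Pezeshki et al., 2021) and modality competition (Huang et al., 2022). Clark et al. (2019) exploit it to keep a model from learning a known bias, and Qiu et al. (2024) study the resulting delays on Boolean tasks.

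Two recent analyses are closest to ours. LaBonte and Muthukumar (2026) prove that a linear spurious feature suppresses XOR under online SGD, throughout the logarithmic time scale on which XOR alone would be learned. Nwemadji et al. (2026) show that pre-training can slow low-rank fine-tuning of a single-index model. Their linearized escape time is a multiple of $\log d$, with a prefactor that can diverge at special alignments. Our added feature is a Bayes-optimal estimate, and we control the full nonlinear dynamics for exponential time. We know of no earlier polynomial-versus-exponential separation caused by supplying such a feature.

**Easy features that reveal hard ones.** Our tasks borrow the staircase idea of Abbe et al. (2021). The occlusion task also borrows the mixing of easy and hard inputs from Daniely and Malach (2020) and Abbe et al. (2023). The positive half of Theorem 4.1 combines small-initialization dynamics (Saxe et al., 2014; Lyu et al., 2021) with a comparator argument in the style of Ji and Telgarsky (2020).

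**Lower bounds for gradient methods.** Our small-gradient estimates use known ideas: Hermite decay (Ben Arous et al., 2021) and orthogonal families of targets (Shalev-Shwartz et al., 2017; Shamir, 2018a). Lower bounds of statistical-query type usually require perturbed gradients. Barzilai and Shamir (2026) instead use the sampling noise of SGD. Neither approach directly applies here, because our full target is easy and our gradients are exact. Shamir (2018b) shows that an output skip connection lets SGD compete with a linear predictor. Our examples show that such a connection can also keep training from doing better.

## 6. Conclusion and Discussion

**Summary:** A Bayes-optimal priming variable supplied at the last layer can turn polynomial training time into exponential training time, and can create an out-of-distribution failure. A general guarantee for this form of priming needs an assumption beyond the accuracy of the estimate, for example that the residual is learnable on its own.

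**Limitation:** These are worst-case examples for population gradient flow with the square loss and a small initial readout. We do not treat finite samples or adaptive optimizers. The error gap in the ReLU example is inverse-polynomial, and the constant test gap is proved only for analytic networks. Nothing here contradicts the experiments of Wen et al.

## References

- Abbe, Boix-Adserà, Brennan, Bresler, Nagaraj. The staircase property: How hierarchical structure can guide deep learning. NeurIPS 2021.
- Abbe, Cornacchia, Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS 2023.
- Barzilai, Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- Ben Arous, Gheissari, Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR 2021.
- Clark, Yatskar, Zettlemoyer. Don't take the easy way out: Ensemble based methods for avoiding known dataset biases. EMNLP 2019.
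- Daniely, Malach. Learning parities with neural networks. NeurIPS 2020.
- Huang et al. Modality competition: What makes joint training of multi-modal network fail in deep learning? (Provably). ICML 2022.
- Ji, Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR 2020.
- LaBonte, Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.
- Lyu, Li, Wang, Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS 2021.
- Nwemadji, Loureiro, Barbier. When pre-training hurts LoRA fine-tuning: A dynamical analysis via single-index models. arXiv:2602.02855, 2026.
- Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. NeurIPS 2021.
- Qiu, Kuang, Goel. Complexity matters: Feature learning in the presence of spurious correlations. ICML 2024.
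- Saxe, McClelland, Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.
- Shah et al. The pitfalls of simplicity bias in neural networks. NeurIPS 2020.
- Shalev-Shwartz, Shamir, Shammah. Failures of gradient-based deep learning. ICML 2017.
- Shamir. Distribution-specific hardness of learning neural networks. JMLR 2018a.
- Shamir. Are ResNets provably better than linear predictors? NeurIPS 2018b.
- Wen, Qian, Lin, Teng, Jayaraman, Gao. Fighting fire with fire: Avoiding DNN shortcuts through priming. ICML 2022.

## Appendix A. Proof of Theorem 3.1

Use the time $s=\gamma^2t\le\gamma^2T$, with primes denoting $d/ds$, and work up to the first exit of $\theta$ from the ball. Both schedules satisfy $0\le1-\beta\le e^{-s}$ and $|\beta'|\le e^{-s}$. Put $\Sigma=\mathbb E\zeta\zeta^\top$ and $D(s)=|\theta-\theta_0|$.

**Step One: remove the copying dynamics.** Let $K'=\beta(I-\beta K)\Sigma$ with $K(0)=0$. In an eigenbasis of $\Sigma$, the matrix $K$ is diagonal. For an eigenvalue $\sigma\in[\frac14,1]$, the corresponding entry $h$ of $I-K$ solves
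$$h'=-\sigma\beta^2h-\sigma\beta(1-\beta).$$
Since $\sigma\beta^2\ge\frac14-\frac12e^{-s}$, variation of constants gives $|h|\lesssim e^{-s/4}$. Hence $|I-\beta K|\lesssim e^{-s/4}$.

Define
$$Z=V-K/\gamma,\qquad g=F_\theta+\gamma\beta Z\zeta,\qquad Q=\frac{\|g\|^2}{2\gamma^2}.$$
Then $y-f=r+(I-\beta K)\zeta-g$. Because $\mathbb E r\zeta^\top=0$, the primed flow becomes
$$Z'=-\nabla_ZQ,\qquad\theta'=-\nabla_\theta Q+\xi,\qquad\xi=\gamma^{-2}\nabla_\theta\langle r+(I-\beta K)\zeta,F_\theta\rangle .$$
Assumptions A1 and A2 give
$$|\xi|\lesssim\tau/\gamma^2+e^{-s/4}\,(\eta/\gamma^2+D).\tag{1}$$

**Step Two: use the linear readout.** The function $g$ is linear in $u=(a,Z)$, so $u\cdot\nabla_uQ=2Q$. Therefore $\frac12(|u|^2)'\le-2Q+|u||\xi|$. With $S(s)=|a_0|+\int_0^s|\xi|$, this yields
$$|u|\le S,\qquad\int_0^sQ\le S^2/4.\tag{2}$$

**Step Three: bound the path length.** Along the flow,
$$Q'\le-\tfrac12|\nabla Q|^2+\tfrac12|\xi|^2+e^{-s}\sqrt{2Q}\,S,$$
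where the last term accounts for $\beta'$. It follows that
$$\big((1+s)Q\big)'+\tfrac12(1+s)|\nabla Q|^2\le2Q+\tfrac12(1+s)|\xi|^2+\tfrac12(1+s)^2e^{-2s}S^2 .$$
Set $N(s)^2=Q(0)+S(s)^2+\int_0^s(1+v)|\xi|^2dv$. Integrating and using (2),
$$(1+s)Q+\int_0^s(1+v)|\nabla Q|^2dv\lesssim N^2.\tag{3}$$
Cauchy–Schwarz with weight $1+v$ now gives
$$D\le\int_0^s(|\nabla Q|+|\xi|)\lesssim N\sqrt{\log(2+s)}.\tag{4}$$

**Step Four: close the estimate.** Insert (1) into the definition of $N$. Using $\gamma^2T\ge1$, the inequality $(\int e^{-v/4}D)^2\le4\int e^{-v/4}D^2$, and (4), we obtain
$$N(s)^2\lesssim N_0^2+\int_0^s(1+v)e^{-v/4}\log(2+v)\,N(v)^2\,dv .$$
The kernel is integrable on $[0,\infty)$, so Grönwall's inequality gives $N\lesssim N_0$. For small $c$, (2) and (4) give $|a|\le R$ and $D\le R/2$. In particular, no exit occurs.

By (3), $\|g\|^2\le R^2/t$. Since $f-\zeta=g-(I-\beta K)\zeta$, this proves C1.

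Linearity in $a$ gives $|\langle r,F_\theta\rangle|=|a\cdot\nabla_a\langle r,F_\theta\rangle|\le\tau R$. Finally,
$$\|y-f\|^2=\|r\|^2-2\langle r,F_\theta\rangle+\|\zeta-f\|^2,$$
which proves C2. ∎

## Appendix B. Proof of Theorem 4.1

The primed statement is Lemma B.1. The unprimed statement follows from Lemmas B.2–B.4, which track alignment, growth, and the fitting of the residual.

### B.1 Setup

**Notation.** Let $J_\theta$ be the derivative of $\theta\mapsto F_\theta\in L^2$. It exists and is continuous wherever all $w_j\ne0$. Cauchy–Schwarz gives $\|F_\theta\|\le|a||w|\le|\theta|^2/2$ and $\|J_\theta\Delta\|\le|\theta||\Delta|$.

Let $H$ act on each neuron by $(a_j,w_j)\mapsto(Bw_j,B^\top a_j)$. It is symmetric with eigenvalues $0,\pm1$, so $\Pi=H^2$ is an orthogonal projection. Let $P=B^\top B+e_de_d^\top$. Since $\mathbb E[xx^\top\mathbf 1_{w\cdot x>0}]=I/2$,
$$\nabla_{(a_j,w_j)}\langle M\zeta,F_\theta\rangle=\tfrac12\,(MBw_j,\;B^\top M^\top a_j).\tag{5}$$
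In particular, $J_\theta^*\zeta=\frac12H\theta$.

**Two reference networks.** Put $\alpha'=\alpha\sqrt{1+\gamma^{-4}}$ and $u_j=(a_j(0)+Bw_j(0))/\alpha'$. The vectors $u_j=|u_j|e^{i\varphi_j}$ are i.i.d. $\mathcal N(0,I_2)$. With $\lambda=\delta/\|\Psi\|\lesssim\delta\ell$, define
$$\theta^\circ_j=\sqrt{2/m}\,(u_j,\,B^\top u_j),\qquad\theta^*_j=\theta^\circ_j+\sqrt{2/m}\,\big(0,\;\lambda|u_j|\cos(\ell\varphi_j)\,e_d\big).$$
The projection of $\theta_0$ onto the $+1$ eigenspace of $H$ is $s_0\theta^\circ$, where $s_0=\alpha'\sqrt{m/8}$.

The function $F_{\theta^\circ}=\frac2m\sum_ju_j[u_j\cdot z]_+$ is an i.i.d. average with mean $z=\zeta$. Likewise, $J_{\theta^\circ}(\theta^*-\theta^\circ)$ is an i.i.d. average with mean
$$\lambda x_d\cdot\frac2\pi\int_{\omega-\pi/2}^{\omega+\pi/2}e^{i\varphi}\cos(\ell\varphi)\,d\varphi=\lambda x_d\Psi(\omega)=r,$$
where we used $4\mid\ell$. In both averages, the summands have bounded expected squared $L^2$ norm.

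**The good event.** With probability at least 0.99, the initialization satisfies
$$0.9\,\alpha\sqrt d\le|w_j|\le1.1\,\alpha\sqrt d,\qquad|Pw_j|,\,|a_j|\le0.1\,\alpha\sqrt d\quad\text{for all }j,\tag{6}$$
$$\gamma^2|a_0|+|\Pi\theta_0|\lesssim\alpha\sqrt m,\qquad|\theta^\circ|\lesssim1,\qquad|\theta^*-\theta^\circ|\lesssim\delta\ell,\tag{7}$$
$$\|F_{\theta^\circ}-\zeta\|+\|J_{\theta^\circ}(\theta^*-\theta^\circ)-r\|\lesssim m^{-1/2}.\tag{8}$$
Here (6) follows from Gaussian tails and a union bound, using $m\le2^\ell$ and $d\ge C\ell$. The other bounds follow from Markov's inequality. We work on this event from now on.

Both flows conserve $|w_j|^2-|a_j|^2$, which is positive by (6). Hence no $w_j$ ever vanishes.

### B.2 The Primed Network

**Lemma B.1.** *For $t\le2^\ell$, we have $\|y-f_t\|^2\ge(1-2^{-\ell})\delta^2$.*

*Proof.* We apply Theorem 3.1 with $R=0.1\,\alpha\sqrt d$ and $T=2^\ell$. Here $\Sigma=I$. By (5) and (7), A1 holds with $\eta=|\Pi\theta_0|\lesssim\alpha\sqrt m$.

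For A2, fix a neuron at any point of the ball and let $\hat w=w_j/|w_j|$. By (6), $\rho=|P\hat w|\le\frac14$. Hermite polynomials satisfy
$$\mathbb E[\mathrm{He}_n(\hat w\cdot x)\mid Px]=\rho^n\,\mathrm{He}_n(P\hat w\cdot x/\rho),$$
where the right side is read as $0$ if $\rho=0$ and $n\ge1$. So if $h(Px)$ is orthogonal to all polynomials of degree below $\ell-1$, then for every square-integrable $\phi$,
$$|\mathbb E[h\,\phi(\hat w\cdot x)]|\le4^{1-\ell}\,\|h\|\,\|\phi\|.\tag{9}$$

The function $e^{in\omega}$ is orthogonal to polynomials in $z$ of degree below $|n|$. Hence $r$, a function of $Px$, is orthogonal to polynomials of degree below $\ell$. Applying (9) with $\phi=[\cdot]_+$ gives $|\nabla_{a_j}\langle r,F_\theta\rangle|\lesssim4^{-\ell}\delta|w_j|$.

The derivative in $w_j$ along a unit vector $v$ is $\mathbb E[(a_j\cdot r)(v\cdot x)\mathbf 1_{\hat w\cdot x>0}]$. Write $v=v_1+\mu\hat w+v_2$, where $v_1\in\operatorname{ran}P$ and $v_2$ is orthogonal to both $\operatorname{ran}P$ and $\hat w$. Since $\rho\le\frac14$, we have $|v_1|,|\mu|\le2$.

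The $v_2$ term vanishes by independence. The $\mu$ term is covered by (9) with $\phi=[\cdot]_+$. The $v_1$ term is covered by (9) with $h=(a_j\cdot r)(v_1\cdot x)$, whose norm is $\lesssim\delta|a_j|$ because $|\Psi|\le\sqrt2\|\Psi\|$. Summing squares over the neurons, A2 holds with
$$\tau\lesssim4^{-\ell}\delta\,\alpha\sqrt{md}.$$

Finally, $\|F_{\theta_0}\|\le|a_0||w_0|\le|a_0|$ and $\log(2+\gamma^2T)\lesssim\ell$. Therefore
$$\frac{N_0\sqrt{\log(2+\gamma^2T)}}{R}\lesssim\sqrt{\frac{m\ell}{\gamma^4d}}+\sqrt\ell\,2^{-\ell/2},$$
which is as small as required. Since $\tau R\lesssim4^{-\ell}\delta\alpha^2d\sqrt m\le4^{-\ell}\delta^5$, conclusion C2 proves the lemma. ∎

### B.3 The Unprimed Network

The flow exists for all time, since $|\theta_t-\theta_0|^2$ is at most $t$ times the initial loss. Put $s_1=\delta/d$, and note that $e^{-\ell}/3\le s_0\le\delta^2d^{-3/2}$.

**Lemma B.2 (Alignment).** *At some time $t_1\lesssim\ell$, we have $|\theta-s_1\theta^\circ|\lesssim\delta\ell s_1$.*

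*Proof.* By (5), $\dot\theta=\frac12H\theta+\xi$, where $\xi=J_\theta^*r-J_\theta^*F_\theta$.

The residual has mean zero given $x_\perp=(I-B^\top B)x$. Subtracting $[w_j\cdot x_\perp]_+$ from $[w_j\cdot x]_+$ therefore shows that $|\mathbb E\,r[w_j\cdot x]_+|\le\delta|Bw_j|$. By Cauchy–Schwarz, the $w_j$ component of $J_\theta^*r$ has norm at most $\delta|a_j|$. Hence
$$|\xi|\le\delta|\Pi\theta|+|\theta|^3/2 .$$

Let $s=s_0e^{t/2}$, and let $t_1\lesssim\ell$ be the time at which $s=s_1$. Write $e^{tH/2}\theta_0=s\theta^\circ+\varrho$. The remainder lies in the nonpositive eigenspaces of $H$, so $|\varrho|\le|\theta_0|\lesssim s_0\sqrt d$ and $|\Pi\varrho|\le|\Pi\theta_0|\lesssim s_0$.

As long as $|\theta-e^{tH/2}\theta_0|\le s$, we have $|\Pi\theta|\lesssim s$ and $|\theta|\lesssim s\sqrt d$. Variation of constants then gives
$$\frac{|\theta-e^{tH/2}\theta_0|}{s}\le\int_0^t\frac{|\xi|}{s}\lesssim\delta t_1+d^{3/2}s_1^2\lesssim\delta\ell .$$
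This is below $\frac12$, so the condition persists until $t_1$. Since $s_0\sqrt d\le\delta s_1$, the lemma follows. ∎

**Lemma B.3 (Growth).** *At some time $t_2\lesssim\ell$, we have $|\theta-\theta^*|\lesssim\delta\ell$.*

*Proof.* For $t\ge t_1$, let $s$ instead solve $\dot s=\frac12s(1-s^2)$ with $s(t_1)=s_1$. It reaches $s^2=1-\delta$ at a time $t_2\le t_1+\log(1/(\delta s_1^2))\lesssim\ell$.

Put $\bar\theta=s\theta^\circ$, $\Delta=\theta-\bar\theta$, $\nu=|\Delta|/s$ and $g=F_\theta-F_{\bar\theta}$. By homogeneity and (8),
$$y-F_{\bar\theta}=(1-s^2)\zeta+h,\qquad\|h\|\lesssim\delta .$$
Using (5) and $H\bar\theta=\bar\theta$,
$$\tfrac12\tfrac{d}{dt}|\Delta|^2=\tfrac12(1-s^2)\,\Delta\cdot H\Delta+\langle h,J_\theta\Delta\rangle-\langle g,J_\theta\Delta\rangle .$$

Suppose $\nu\le1$. The first term is at most $(\dot s/s)|\Delta|^2$. The second is $\lesssim\delta s|\Delta|$. The third is at most $\frac14\|g-J_\theta\Delta\|^2$, which is $\lesssim s|\Delta|^3$ by Proposition B.5. The first bound cancels when we differentiate $|\Delta|^2/s^2$, leaving
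$$\tfrac{d}{dt}\nu^2\lesssim\delta\nu+\nu^3 .$$
While $\nu\le\sqrt\delta$, this gives $\nu\lesssim\nu(t_1)+\delta(t_2-t_1)\lesssim\delta\ell$. That is below $\sqrt\delta/2$, so the bound persists until $t_2$. Now use $1-s(t_2)\le\delta$ and (7). ∎

**Lemma B.4 (Fitting the residual).** *For $t\ge C\ell^2/\varepsilon^2$, we have $\|y-F_\theta\|\le\varepsilon\delta$.*

*Proof.* Let $e=y-F_\theta$ and $\Delta=\theta-\theta^*$, and let $D\asymp\delta\ell$ be the bound from Lemma B.3. By (8) and Proposition B.5 for the pair $(\theta^\circ,\theta^*)$,
$$\|y-F_{\theta^*}\|\lesssim m^{-1/2}+(\delta\ell)^{3/2}.$$
While $|\Delta|\le2D$, the same proposition for the pair $(\theta,\theta^*)$ gives
$$\|e+J_\theta\Delta\|\lesssim m^{-1/2}+(\delta\ell)^{3/2}.$$
By the hypotheses on $m$ and $\delta$, this norm is at most $\varepsilon\delta/2$. So, as long as $\|e\|\ge\varepsilon\delta$,
$$\tfrac12\tfrac{d}{dt}|\Delta|^2=\langle e,J_\theta\Delta\rangle\le-\|e\|^2+\tfrac12\varepsilon\delta\|e\|\le-\tfrac12\varepsilon^2\delta^2 .$$
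Thus $|\Delta|$ decreases until $\|e\|\le\varepsilon\delta$, which happens by time $t_2+D^2/(\varepsilon\delta)^2\lesssim\ell^2/\varepsilon^2$. The loss never increases afterwards. ∎

**Proposition B.5 (Linearization).** *Suppose $w_j\neq0$ and $|\bar a_j|\le|\bar w_j|$ for all $j$. Then, with $\Delta=\bar\theta-\theta$,*
$$\|F_{\bar\theta}-F_\theta-J_\theta\Delta\|\lesssim|\bar\theta|^{1/2}|\Delta|^{3/2}+|\Delta|^2 .$$

*Proof.* Dropping the index $j$, one neuron contributes
$$\bar a\,(\bar w\cdot x)\big(\mathbf 1_{\bar w\cdot x>0}-\mathbf 1_{w\cdot x>0}\big)+(\bar a-a)\,\mathbf 1_{w\cdot x>0}\,(\bar w-w)\cdot x .$$
The norms of the second terms sum to at most $|\Delta|^2/2$.

The first term vanishes if $\bar w=0$. Otherwise it is supported on two wedges of angle $\varphi=\angle(w,\bar w)\le\pi|\bar w-w|/|\bar w|$. In polar coordinates, its squared norm is
$$|\bar a|^2|\bar w|^2\,\frac2\pi\int_0^\varphi\sin^2v\,dv\lesssim|\bar a|\,|\bar w-w|^3 .$$
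Take square roots, and sum using Hölder's inequality with exponents $4$ and $4/3$. ∎

### B.4 Fusion at the Input

Suppose the network reads $(x,\zeta)$, with all first-layer weights drawn from $\mathcal N(0,\alpha^2)$, and has no $V$ term. After an orthogonal change of coordinates, this input consists of $(I+(\sqrt2-1)B^\top B)x$ and two zeros. The Gaussian initialization is unchanged, and the weights on the zero coordinates play no role.

Now $J_\theta^*\zeta=\frac{\sqrt2}{2}H\theta$. Multiply $\theta^\circ$ by $2^{-1/4}$, multiply $s_0$ and $\theta^*-\theta^\circ$ by $2^{1/4}$, and multiply the growth rates of $s$ by $\sqrt2$. Then (8) and the cancellation in Lemma B.3 are preserved. Every other estimate in Section B.3 changes by an absolute factor, because the input map has singular values in $[1,\sqrt2]$. The unprimed conclusion of Theorem 4.1 therefore holds for this network.

## Appendix C. Proof of Theorem 4.2

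### C.1 The Primed Network

Under $U$, the labels $y_b=e^{ib\cdot U}$ are orthonormal, and each has second-moment matrix $I/2$. Since $1-p-q\ge\frac12$, we have $\frac14I\preceq\Sigma\preceq I$.

Let $h$ be bounded and let $b$ be uniform on $\{\pm1\}^d$. Bessel's inequality gives
$$\big(\mathbb E_b\langle r_b,h\rangle^2\big)^{1/2}\le q\,2^{-d/2}\sup|h| .$$
For each of the four matrix units $M$, we bound the easy examples trivially and the hard examples by Bessel's inequality:
$$\big(\mathbb E_b\langle M\zeta_b,h\rangle^2\big)^{1/2}\le(p+2^{-d/2})\sup|h|\le2p\sup|h| .$$

Apply Proposition C.1 below and Markov's inequality to these five families. For at least 99% of the vectors $b$, A1 and A2 hold with
$$R=\frac1{4\Gamma},\qquad\eta\lesssim p\Gamma^2,\qquad\tau\lesssim q\,2^{-d/2}\Gamma^2 .$$
Cauchy's estimates give the required $C^1$ regularity. Together with linearity in $a$, they also give $\|F_{\theta_0}\|\lesssim\Gamma^2|a_0|$. For $T=2^{d/4}$ we thus have $N_0\lesssim p\Gamma^2$. The upper bound on $p$ is then the hypothesis of Theorem 3.1.

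Conclusion C1 and $\|r\|=\sqrt q$ give the training bound. On $\mathcal P_{out}$ we have $\zeta=0$ and $f_t=F_{\theta_t}$, so C2 gives
$$\mathbb E_{\mathcal P_{out}}|y-f_t|^2\ge1-\frac2q\langle r,F_{\theta_t}\rangle\ge1-O(\Gamma2^{-d/2})\ge1-2^{-d/4}.$$
The last step uses $\Gamma\le c/p\le c\,2^{d/4}$. ∎

### C.2 The Unprimed Unit

The loss is
$$\tfrac12(1+|a|^2)-\operatorname{Re}\big(a\,\mathbb Ee^{i((w-b)\cdot x+w_oo)}\big).$$
It is smooth. It is also invariant under $(a,w_o)\mapsto(\bar a,-w_o)$ and under the signed permutations of $w$ that fix $b$. Hence the flow from zero keeps $a$ real, $w_o=0$ and $w=(1-D)b$.

With $S(v)=\sin(\pi v)/(\pi v)$, the flow reads
$$\dot a=\kappa(D)-a,\qquad\dot D=\frac{a\,\kappa'(D)}{d},\qquad\kappa(D)=p\,S(D/\sqrt d)^d+(1-p)\,S(D)^d,$$
starting from $(a,D)=(0,1)$.

On $[0,1]$, the function $S$ is nonnegative and decreasing, with $S(v)\ge1-\pi^2v^2/6$. On $[0,\frac12]$ it satisfies $-S'(v)\ge v$. For $D\in[0,1]$ it follows that
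$$cp\le\kappa\le1,\qquad\kappa'\le-cpD,\qquad1-\kappa\lesssim dD^2 .$$
Since also $\kappa'(0)=0$, the square $[0,1]^2$ is forward invariant. Integrating the equations in turn gives
$$a(t)\ge cp(1-e^{-t}),\qquad D(t)\le e^{-c^2p^2(t-1)/d},\qquad1-a(t)\lesssim e^{-t/2}+d\,D(t/2)^2 .$$
At every input, $|F-y|\le1-a+\pi dD$. This is at most $\varepsilon$ for $t\ge Cdp^{-2}\log(d/\varepsilon)$. ∎

### C.3 A Uniform Correlation Bound

The following estimate controls a whole ball of parameters at once, with no dependence on their number. This is why the lower bound needs no gradient noise.

**Proposition C.1.** *Let $(F,\theta_0)$ be $\Gamma$-regular. Let $(g_b)$ be a finite family of bounded functions such that $\mathbb E_b\langle g_b,h\rangle^2\le\lambda^2\sup|h|^2$ for all bounded $h$. Then*
$$\mathbb E_b\sup_{|\theta-\theta_0|\le1/(4\Gamma)}|\nabla_\theta\langle g_b,F_\theta\rangle|^2\lesssim\lambda^2\Gamma^4 .$$

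*Proof.* Extend the pairing complex-linearly in its second argument. On the unit polydisc, expand
$$G_b(\xi)=\langle g_b,F_{\theta_0+\xi/\Gamma}\rangle=\sum_\nu c_{b,\nu}\,\xi^\nu,$$
where $\nu$ runs over multi-indices. By Parseval's identity, $A_b=\sum_\nu|c_{b,\nu}|^2$ is the average of $|G_b|^2$ over the unit torus. Applying the hypothesis to real and imaginary parts at each point of the torus gives $\mathbb E_bA_b\le2\lambda^2\Gamma^2$.

For complex $\xi$ of Euclidean norm at most $\frac12$, Cauchy–Schwarz gives
$$|G_b(\xi)|^2\le A_b\prod_i\frac1{1-|\xi_i|^2}\le\frac{A_b}{1-|\xi|^2}\le\frac43A_b .$$
Now apply Cauchy's estimate on a disc of radius $\frac14$ in any unit direction. It gives $|\nabla G_b(\xi)|^2\le\frac{64}3A_b$ for real $|\xi|\le\frac14$. Returning from $\xi$ to $\theta$ multiplies the gradient by $\Gamma$. ∎
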